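# LIMITED PATH CHOICE AND THE TRAVEL TIMES OF A CONGESTED NETWORK

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Traffic equilibrium models often confine each origin-destination pair to a list of available paths. We ask whether an ordinary directed network, with the same pairs and every path available, can reproduce the way such a model's travel times respond to demand. Throughout, path delays are additive and each arc delay is a nonnegative, continuous, nondecreasing function of that arc's own flow.

We show that an ordinary network can always match the travel times to any accuracy on any compact set of positive demands. An exact match can be impossible, even for a model with four congestible arcs, and even if each pair may be confined to its own subnetwork. Approximation is also expensive. For a family of linear models with $m$ arcs and $n$ pairs, and for small $\epsilon$, the smallest ordinary network with affine delays that attains accuracy $\epsilon$ has $\epsilon^{-\Theta(m+n)}$ arcs, the order given by our construction. For another family, inverse polynomial accuracy requires $\exp(\Omega(n^{1/6}\log n))$ arcs whatever delay functions the ordinary network uses.

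## 1. Introduction

A network is often known only by its behavior at its terminals. An electrical engineer treats two circuits as equivalent if the same applied voltages draw the same currents, however different the wiring. In transportation, the corresponding behavior is the map from origin-destination (O-D) demands to equilibrium travel times. Models of trip generation, destination choice and modal split that depend on these times cannot distinguish two networks having the same map.

The equilibrium model of Aashtiani and Magnanti [1] assigns each O-D pair an arbitrary set of available paths. In their second footnote they suggest that this path formulation is more general than the arc formulation, in which a pair may use every path in some subnetwork. On a fixed network the difference is plain, since the arc formulation must admit any path spliced together from two available paths of the same pair. But the modeler may redraw the network, as they do to accommodate several modes of transit. Does limited path choice produce travel times that no redrawn network can produce?

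If the delay on an arc may depend on flows elsewhere, the answer is trivially no: give every path a private arc. We therefore consider separable nondecreasing delays, the setting of Corollary 6.1 in [1], and we keep the set of O-D pairs fixed. Call a network *free* if all of its paths are available. The answer has three parts.

1. Every model with limited path choice is a limit of free networks, uniformly on compact sets of positive demands. The graphs do not depend on the delay functions, and their nonzero delays are rescaled copies of the original ones (section 4).

2. The limit need not be attained. A model with four congestible arcs and five pairs has travel times that no finite arc formulation reproduces exactly (section 5).

3. The approximating free networks must sometimes be very large. Among networks with affine delays, and for sufficiently fine accuracy, our construction has optimal worst-case size up to a constant factor in the exponent. Even with arbitrary delays, polynomial size does not suffice for inverse polynomial accuracy (section 6).

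## 2. Background

Beckmann, McGuire and Winsten [3] identified equilibria for separable delays with the solutions of a convex program. Hall [7] studied the continuity and monotonicity of travel times as functions of demand. Restrictions of travelers to subnetworks have since been used to model incomplete information [2]. The model with arbitrary path sets is now usually called a nonatomic congestion game.

The closest work is that of Cominetti, Dose and Scarsini [4, Proposition 19]. They represent every such game on a series-parallel network, but with the paths still restricted, and they go on to ask whether a game is equivalent to an unrestricted routing game. Theorem 5.1 gives a negative answer for any notion of equivalence that preserves the pairs and their equilibrium times at all demands. We know of no earlier study of equivalence defined by travel times alone, of its approximate form, or of the size it requires. Milchtaich [11] proved a representation theorem in a different setting: every finite game can be represented as a weighted network congestion game with atomic players.

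Itai [8] encoded any linear program as a two-commodity flow problem, and Ding, Kyng and Zhang [5] reduced the encoding to nearly linear size. These reductions use commodities with prescribed flow values to enforce constraints. They do not apply here, since we add no pairs and all demands vary. Krauthgamer and Mosenzon [9] showed that the size needed to reproduce exactly the feasible demands of a capacitated network is not bounded in terms of the number of terminals. Our bounds concern approximate reproduction, and they are superpolynomial in the full description of the model.

## 3. Traffic Equilibrium Models

A *path model* consists of

- a set $A$ of $m$ arcs, each with a continuous nondecreasing delay $t_a:R_+\to R_+$,
- a set $I$ of $n$ O-D pairs, and
- for each $i\in I$, a nonempty family $P_i$ of subsets of $A$, the available paths.

Put $|P|=\sum_i|P_i|$. Any such model can be drawn on a network by laying out the arcs disjointly and joining them with connectors of zero delay, which we do not count in $m$.

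An *arc model* is the special case given by a finite directed graph with arc set $E$, in which $P_i$ consists of all paths from the origin to the destination of pair $i$ within a prescribed set $E_i\subseteq E$. A *free network* is an arc model with $E_i=E$ for all $i$.

Path flows $h\ge0$ are feasible for the demand $d\in R^n_+$ if $\sum_{p\in P_i}h_p=d_i$ for all $i$. They induce arc flows $v_a=\sum_{p\ni a}h_p$. They form an equilibrium if each pair uses only available paths of least delay. Let

$$\phi_a(s)=\int_0^s t_a,\qquad \Phi(v)=\sum_a\phi_a(v_a),\qquad V(d)=\min\{\Phi(v): v \text{ is feasible for } d\}.$$

The equilibria are exactly the minimizers [3]. The equilibrium arc delays $\tau(d)$ and least path delays $u_i(d)$ are unique and continuous on $R^n_+$ [4, Proposition 1]. Convexity of $\Phi$ gives

$$V(\tilde d)\ge V(d)+u(d)\cdot(\tilde d-d),\tag{3.1}$$

so $V$ is convex and nondecreasing, with gradient $u$.

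If $v$ and $\tilde v$ are equilibria for $d$ and $\tilde d$, then $(\tau-\tilde\tau)\cdot(v-\tilde v)\le(u-\tilde u)\cdot(d-\tilde d)$, and every term on the left is nonnegative. Hence, as in the proof of Corollary 6.1 in [1],

$$u(d)=u(\tilde d)\quad\text{implies}\quad\tau(d)=\tau(\tilde d).\tag{3.2}$$

Primes will denote the data of a second model with the same set $I$.

**DEFINITION 3.1:** For $0<\epsilon\le1$, the second model *$\epsilon$-matches* the first if $|u_i'(d)-u_i(d)|\le\epsilon$ for all $i$ and all $d\in[\epsilon,2]^n$.

**PROPOSITION 3.1:** *Suppose that the second model $\epsilon$-matches the first, and that every $u_i\le U$ on $[0,2]^n$. Then $|V'-V|\le 2n(U+2)\epsilon$ on $[0,2]^n$.*

**PROOF:** Let $d^+_i=\max\{d_i,\epsilon\}$. By (3.1), both $V(d^+)-V(d)$ and $V'(d^+)-V'(d)$ lie in $[0,n(U+1)\epsilon]$. Thus $V'-V$, which vanishes at $0$, changes by at most $n(U+1)\epsilon$ from $0$ to $0^+$, and likewise from $d^+$ to $d$. On the segment from $0^+$ to $d^+$ it changes by at most $2n\epsilon$. □

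We write $1_S$ for the indicator vector of a set $S$, and $1_i$ for a unit vector. A *length* is a nonnegative vector indexed by arcs. A *unit flow* $f$ of a pair is a probability distribution on its paths. We use the same letter for its arc flows, so that $\ell\cdot f$ is the mean $\ell$-length of a random path.

## 4. Approximately Equivalent Networks

To enforce a list of paths, a free network must remember what a traveler has done. To reproduce congestion, it must mix travelers with different histories on the same arcs. We reconcile these requirements by dividing each trip into many short rounds.

A node records a stock of coupons, one kind for each original arc. Crossing a copy of an arc earns its coupon, and a round is completed by surrendering the coupons of an available path. The initial stock is spread uniformly over a large box, so that the stock reveals almost nothing about the path being followed. This is the familiar device of averaging over an almost translation-invariant set. When the number of rounds is much larger than the box, the initial stock is of little value to the traveler.

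Here and below, $c$ and $C$ denote positive absolute constants.

**THEOREM 4.1:** (Approximation) *Let $A$, $I$, the sets $P_i$ and a number $0<\theta<1$ be given. There is an acyclic free network with the same pairs and at most $|P|(2m/\theta)^{C(m+n)}$ arcs, some designated as copies of arcs in $A$, and there are numbers $B,Z>0$, with the following property. For any delays $t_a$, give each copy of $a$ the delay $s\mapsto (B/Z)\,t_a(Bs)$ and all other arcs zero delay. Then*

$$V((1-\theta)d)\le V'(d)\le V(d)\qquad\text{for all } d\ge0.\tag{4.1}$$

**PROOF:** Let $M=\lceil 2m/\theta\rceil$ and $K=\lceil 2(mM+1)/\theta\rceil$. Take an origin and a destination for each pair, together with the nodes

$$(x,z)\in\{0,\dots,K\}^I\times\{0,\dots,M\}^A .$$

Include each of the following arcs whenever both of its ends exist:

- a copy of $a$ from $(x,z)$ to $(x,z+1_a)$, for $a\in A$;
- an exchange arc from $(x,z)$ to $(x+1_i,z-1_p)$, for $i\in I$ and $p\in P_i$;
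- an arc from the origin of $i$ to each node with $x_i=0$, and from each node with $x_i=K$ to the destination of $i$.

The graph is acyclic and has at most $(K+1)^n(M+1)^m(m+|P|+2n)$ arcs, which is within the stated bound. Each $a$ has $Z=(K+1)^nM(M+1)^{m-1}$ copies. Put $B=(K+1)^{n-1}M^m$. A copy of $a$ carrying flow $s$ contributes $\phi_a(Bs)/Z$ to $\Phi'$.

For the upper bound, fix $p\in P_i$ and an order of its arcs. There are $B$ nodes with $x_i=0$ and all $z_a<M$. From each of them, cross copies of the arcs of $p$ in order, take the exchange arc of $(i,p)$, and repeat until $x_i=K$. A copy on such a route determines the starting node, so the $B$ routes share no copy. Divide the equilibrium flow $h_p$ equally among them, and do the same for every path. Each copy of $a$ then carries at most $v_a/B$. Hence $V'(d)\le\Phi(v)=V(d)$.

For the lower bound, consider any path of pair $i$ in the new network. It contains $K$ exchange arcs of pair $i$, say for $p_1,\dots,p_K\in P_i$. Since $z_a$ starts at most $M$ and ends nonnegative, the path contains at least $|\{r:a\in p_r\}|-M$ copies of $a$.

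For each $a$, strike out the first $M$ indices $r$ with $a\in p_r$, or all of them if there are fewer. Strike out further indices until exactly $K-mM$ remain. The path now has at least one copy of $a$ for every remaining $p_r$ that contains $a$.

Given a flow for $d$ in the new network, divide the flow on each path equally among its remaining $p_r$. This gives a flow $v$ for $d$ in the original model, and the copies of $a$ carry at least $(K-mM)v_a$ in total. By Jensen's inequality they contribute at least $\phi_a(\rho v_a)$ to $\Phi'$, where

$$\rho=\frac{(K-mM)B}{Z}=\frac{K-mM}{K+1}\Big(\frac M{M+1}\Big)^{m-1}\ge(1-\theta/2)^2\ge1-\theta .$$

Therefore $V'(d)\ge V(\rho d)\ge V((1-\theta)d)$. □

The construction preserves linear, affine and polynomial delays. Convexity turns (4.1) into a statement about travel times.

**COROLLARY 4.1:** *As $\theta\to0$, $u'\to u$ uniformly on compact sets of positive demands. If every $t_a$ has $t_a(0)\le\Lambda$ and Lipschitz constant at most $\Lambda$, where $\Lambda\ge1$, then a free network with at most $|P|(2mn\Lambda/\epsilon)^{C(m+n)}$ arcs $\epsilon$-matches the model.*

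**PROOF:** Let $d\in[0,R]^n$ and $0<s\le1$, and let $\omega$ be a common modulus of continuity of the $t_a$ on $[0,nR+1]$. Adding flow $s$ to a shortest path of pair $i$, or removing it proportionally when $s\le d_i$, shows that

$$V(d\pm s1_i)\le V(d)\pm s\,u_i(d)+ms\,\omega(s).$$

By (4.1) and (3.1), $V'\le V$ and $V'(d)\ge V(d)-\theta\, d\cdot u(d)$. Applying (3.1) to $V'$ now gives

$$\pm\big(u_i'(d)-u_i(d)\big)\le m\,\omega(s)+\theta\, d\cdot u(d)/s,\tag{4.2}$$

where the minus sign requires $s\le d_i$. Choose $s$ small and then $\theta$ small. For the second assertion take $R=2$, $s=\epsilon/(2m\Lambda)$ and $\theta=\epsilon s/(12mn^2\Lambda)$, noting that $d\cdot u(d)\le6mn^2\Lambda$. □

**COROLLARY 4.2:** (Elastic demand) *Let the demand function $D:R^n_+\to R^n$ be continuous, bounded and positive. As $\theta\to0$, the elastic equilibrium times of the networks in Theorem 4.1 remain bounded, and each limit point is an equilibrium time vector of the path model. If $-D$ is monotone, they converge.*

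**PROOF:** The equilibrium times are the solutions of $\bar u=u'(D(\bar u))$, which exist by Brouwer's theorem. They are uniformly bounded by (4.2) with the plus sign. Hence $D(\bar u)$ stays in a compact set of positive demands, and we may pass to the limit. If $-D$ is monotone, the equilibrium times of the path model are unique [1, Corollary 6.1]. □

## 5. Nonexistence of an Equivalent Network

The next two sections use the following path model $G_k$. Its arcs are a common arc $o$ and arcs $(j,1),(j,2),(j,3)$ for $j=1,\dots,k$, all with the same delay function $t$. Let $A_j=\{o,(j,1),(j,2),(j,3)\}$. There are two kinds of pairs.

- For each arc $a$ there is a *probe*, also called $a$, whose only path is $\{a\}$.
- For each $j$ there is a *chooser* $j$, whose paths are the four three-element subsets of $A_j$.

Thus $m=3k+1$ and $n=4k+1$. For $S\subseteq A$, the demand $1_S$ consists of one unit for each probe in $S$.

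The idea of the next proof is that an equivalent network would contain four kinds of congested arcs, one for each original arc. Because paths can be spliced, a chooser could enter an arc of one of its three kinds only after making equal progress on the other two. No finite path satisfies that condition.

**THEOREM 5.1:** (Nonexistence) *Consider $G_1$ with $t(v)=\kappa+\max\{0,v-1\}$, where $\kappa\ge0$. No arc model with continuous nondecreasing delays satisfies $u'(d)=u(d)$ for all positive $d$.*

**PROOF:** Suppose that one does. By continuity $u'=u$, and so $V'=V$, on all of $R^5_+$. Denote the chooser by $*$. We use only the demands $(1+s)1_S$ for $\emptyset\ne S\subseteq A$ and $(1+s)(1_*+1_x)$ for $x\in A$, with $s>0$ small.

At these demands $u_i\le u_i(0)+3s$. For small $s$, therefore, every shortest path is also shortest under the delays $t'(0)$. Shrink $E_i$ to the arcs on paths of pair $i$ that are shortest under $t'(0)$. Every path of pair $i$ in the new $E_i$ has $t'(0)$-length $u_i(0)$. Subtracting $t_e'(0)$ from each delay, we may assume that $t'(0)=0$ and $\kappa=0$, with $u'=u$ and $V'=V$ still holding at the demands we use.

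*Step 1: four kinds of arcs.* Let $\sum_a g^a$ be an equilibrium for $(1+s)1_A$, where $g^a$ is the flow of probe $a$. Each $\phi_e'$ is convex and vanishes at zero, so it is superadditive. Hence

$$2s^2=\Phi'\Big(\sum_a g^a\Big)\ge\sum_a\Phi'(g^a)\ge\sum_aV'((1+s)1_a)=2s^2,$$

and equality holds throughout, arc by arc.

If $\phi'_e(\alpha+\beta)=\phi'_e(\alpha)+\phi'_e(\beta)$ with $\alpha,\beta>0$, then $t'_e(\beta+z)=t'_e(z)$ for $0\le z\le\alpha$, and symmetrically. This gives $t'_e(\alpha+\beta)=t'_e(\alpha)=t'_e(0)=0$. Thus an arc with positive delay carries only one probe, and the vectors $\tau^a=t'(g^a)$ have disjoint supports.

It follows that $\sum_{a\in S}g^a$ has value $\Phi'=|S|s^2/2$. It is therefore an equilibrium for $(1+s)1_S$, with delays $\sum_{a\in S}\tau^a$. Under these delays the chooser's shortest path has length $u_*=(|S|-1)s$.

*Step 2: passage to the limit.* Let $f^x+\tilde g^x$ be an equilibrium for $(1+s)(1_*+1_x)$, split into the flows of the chooser and of probe $x$. The times are $s$ for each probe and $3s$ for the chooser, just as at $(1+s)1_A$. By (3.2), the delays are again $\sum_a\tau^a$.

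Each entry of $\tau^a$ is at most $s$, since a positive entry lies on a path used by probe $a$. Choose a sequence $s\to0$ along which each $\tau^a/s$ converges to a length $\ell^a$ and all these path flows converge. Keep the names $g^a,f^x,\tilde g^x$ for the limiting unit flows. The $\ell^a$ have disjoint supports, and $\ell^a\cdot g^a=1$. With $\ell^S=\sum_{a\in S}\ell^a$,

$$\text{every chooser path has }\ell^S\text{-length at least }|S|-1.\tag{5.1}$$

If $\ell^a_e>0$, the delay on $e$ is eventually positive and tends to zero. The flow on $e$ in each of the two equilibria must then tend to $\max\{z:t_e'(z)=0\}$. Hence $f^x+\tilde g^x=g^a$ on the support of $\ell^a$.

Every path of probe $x$ has $\ell^x$-length at least $1$, while $\ell^A\cdot\tilde g^x=1$. So $\ell^x\cdot\tilde g^x=1$, and $\ell^a\cdot\tilde g^x=0$ for $a\ne x$. Consequently

$$\ell^x\cdot f^x=0,\qquad f^x=g^a\ \text{ on the support of }\ell^a\ \text{ for }a\ne x.\tag{5.2}$$

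*Step 3: splicing.* Let $\pi_S$ be the $\ell^S$-distance from the chooser's origin within $E_*$. If $x\in S$, then $\ell^S\cdot f^x=|S|-1$ by (5.2). By (5.1), every path of $f^x$ is then $\ell^S$-shortest. Writing $y_a$ for the $\ell^a$-length accumulated along such a path, we have at each of its nodes

$$\pi_S=\sum_{a\in S\setminus\{x\}}y_a .$$

In particular $y_a=\pi_{xa}$ rises from $0$ to $1$ for each $a\ne x$.

Write $A=\{x,a,b,w\}$, and let $e$ be an arc of this path with $\ell^w_e>0$. By (5.2), $f_e^a=f_e^b=f_e^x>0$. The tail of $e$ therefore lies on paths of all three flows, and there

$$\pi_{xab}=\pi_{xa}+\pi_{xb}=\pi_{xa}+\pi_{ab}=\pi_{xb}+\pi_{ab}.$$

Thus $y_a=y_b$ at the tail of $e$.

Now name the three arcs other than $x$ so that $y_a$ is the first to become positive along the path and $y_w$ is the second. At the tail of the first arc with $\ell^w_e>0$ we have $y_a>0=y_b$, a contradiction. □

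## 6. Size

The network of section 4 has one coordinate for each arc and each pair. We now show that a number of dimensions of this order is unavoidable.

In a free network, one pair can always borrow another pair's route. Progress through congestion that only pair $i$ should suffer therefore cannot increase along the routes of pair $j$. If many pairs also share the same arcs, those arcs must carry families of curves running in many different directions.

The first lemma shows that such a configuration is large. Its last step is an entropy argument of Loomis-Whitney type [10] repeated over scales, an idea we take from Guth's proof of the multilinear Kakeya inequality [6].

**LEMMA 6.1:** *Let $k\ge C$ and $0<\delta\le1/k$. Let $X$ be a random vector supported on $N$ line segments in $[0,1]^k$. For each $j$, let $\gamma^j:[0,1]\to[0,1]^k$ be a random map with $\gamma^j_j(t)=t$ and all other coordinates nonincreasing. Put $Y^j=\gamma^j(T)$, where $T$ is uniform on $[0,1]$ and independent of $\gamma^j$. If each $Y^j$ can be coupled with $X$ so that $\mathbb E\|X-Y^j\|_1\le\delta$, then $N\ge\delta^{-ck}$.*

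**PROOF:** For $i\ne j$ let $\Delta_{ij}=\mathbb E[\gamma^j_i(1/4)-\gamma^j_i(3/4)]\ge0$. If $g$ is nonincreasing and $\tilde T$ is an independent copy of $T$, then

$$\operatorname{Cov}(g(T),T)=\tfrac12\mathbb E[(T-\tilde T)(g(T)-g(\tilde T))]\le-\tfrac1{32}\big(g(1/4)-g(3/4)\big).$$

Hence $\operatorname{Cov}(X_i,X_j)\le-\Delta_{ij}/32+2\delta$. Since $\sum_iX_i$ has nonnegative variance,

$$\sum_{i\ne j}\Delta_{ij}\le32(k/4+2\delta k^2)\le72k .$$

Let $r=\lfloor k/1200\rfloor$. By averaging over all sets of $r$ indices, we find one, $J$, for which the numbers $\Delta_j=\sum_{i\in J\setminus\{j\}}\Delta_{ij}$ satisfy $\sum_{j\in J}\Delta_j\le72r^2/k\le r/16$.

Let $\xi$ be an independent uniform point of $[0,1)^J$, and put

$$Q_l(z)=\big(\lfloor2^l(z_i+\xi_i)\rfloor\big)_{i\in J}.$$

Let $l^*$ be the largest integer with $2^{l^*}\delta\le1/32$, and fix $2\le l<l^*$. For $j\in J$, let $B_j$ be the parity of coordinate $j$ of $Q_{l+1}$. Let $W_j$ consist of coordinate $j$ of $Q_l$ and the other coordinates of $Q_{l+1}$.

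Coordinate $j$ of $Q_l(\gamma^j(t))$ divides the $t$-axis into intervals of length $2^{-l}$, at least $2^{l-2}$ of which lie in $[1/4,3/4]$. By monotonicity, the expected number of these on which $W_j(\gamma^j(t))$ is not constant is at most $2^{l+1}\Delta_j$. On each of the others, $W_j$ is constant and $B_j$ takes each value half of the time. So any rule that guesses $B_j(Y^j)$ from $W_j(Y^j)$ and $\xi$ errs with probability at least $1/8-\Delta_j$.

The probability that $Q_{l+1}(X)\ne Q_{l+1}(Y^j)$ is at most $2^{l+1}\delta\le1/32$. For $X$, then, every rule errs with probability at least $3/32-\Delta_j$. The conditional entropy of a bit, measured in bits, is at least twice the least error probability. By the chain rule,

$$H(Q_{l+1}(X)\mid Q_l(X),\xi)\ge\sum_{j\in J}H(B_j(X)\mid W_j(X),\xi)\ge2\sum_{j\in J}\Big(\frac3{32}-\Delta_j\Big)\ge\frac r{16}.$$

Summing over $l$ gives $H(Q_{l^*}(X)\mid\xi)\ge(l^*-2)r/16$. On one segment, $Q_{l^*}$ takes at most $r2^{l^*}+1\le\delta^{-2}$ values. Thus

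$$\log_2N\ge(l^*-2)r/16-2\log_2(1/\delta).$$

Since $l^*\ge\log_2(1/\delta)-6$ and $1/\delta\ge k\ge C$, the result follows. □

To apply the lemma to a graph, regard each arc as an interval, spread its length uniformly over it, and extend functions on nodes linearly. Along a path, $y$ denotes accumulated length, $L$ its final value, and $\hat y=\min\{1,y\}$. Integrals and maxima are taken along the path.

**LEMMA 6.2:** *Let $k\ge C$ and $0<\delta\le1/(4k)$. In a directed graph with $N$ arcs, let $f^1,\dots,f^k$ be unit flows, $\ell$ a length, and $\chi_1,\dots,\chi_k$ functions from the nodes to $[0,1]$. Let $\mathbb E_j$ denote expectation over a random path of $f^j$. Suppose that for all $i\ne j$:*

*(a) $\ell\cdot|f^i-f^j|\le\delta/k$ and $\mathbb E_j|L-1|\le\delta/k$;*

*(b) the sum of the increases of $\chi_i$ along a path of $f^j$ has mean at most $\delta/k$;*

*(c) $\mathbb E_j\int|\chi_j-\hat y|\,d\hat y\le\delta$.*

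*Then $N\ge(4\delta)^{-ck}$.*

**PROOF:** On a random path of $f^j$, let $\zeta^j(t)$ be the first point where $y=t$, or the destination if $t>L$. Compare the law of $\zeta^j(T)$ with the measure that spreads mass $f_e^j\ell_e$ uniformly on each arc $e$. Their difference has total variation norm at most $\mathbb E_j|L-1|$. By (a), we can couple $\zeta^j(T)$ and $\zeta^1(T)$ so that they differ with probability at most $3\delta/(2k)$.

Let $X=\chi(\zeta^1(T))$, which is supported on $N$ segments. Put $\gamma^j_j(t)=t$, and $\gamma_i^j(t)=\inf_{s\le t}\chi_i(\zeta^j(s))$ for $i\ne j$. In $\mathbb E\|X-\gamma^j(T)\|_1$, the coupling contributes at most $3\delta/2$. The coordinates $i\ne j$ contribute at most $\delta$ by (b). Coordinate $j$ contributes at most $\delta+\delta/k$ by (c) and (a). Lemma 6.1 applies with $4\delta$. □

Our first application shows that the exponent $m+n$ in Corollary 4.1 has the right order for affine delays. The splicing argument of section 5 now forces a chooser to advance through its three kinds of arcs at nearly equal rates, which supplies condition (c).

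**THEOREM 6.1:** (Affine delays) *Consider $G_k$ with $t(v)=v$. If $k\ge C$ and $0<\epsilon\le k^{-C}$, then the least number of arcs in a free network with affine delays that $\epsilon$-matches $G_k$ lies between $\epsilon^{-ck}$ and $\epsilon^{-Ck}$.*

**PROOF:** Corollary 4.1 gives the upper bound. For the lower bound, let a free network with delays $\beta_e+r_ev_e$, where $\beta,r\ge0$, $\epsilon$-match $G_k$. In this proof $O(\cdot)$ hides factors bounded by a fixed polynomial in $k$, and $\eta=\sqrt\epsilon$. By Proposition 3.1, $|V'-V|=O(\epsilon)$ on $[0,2]^n$.

*Step 1: lengths and flows.* Let $\langle v,\tilde v\rangle=\sum_er_ev_e\tilde v_e$, with seminorm $\|\cdot\|$. Then

$$\Phi'(v)=\beta\cdot v+\tfrac12\|v\|^2,\qquad \Phi'(v+\tilde v)=\Phi'(v)+\Phi'(\tilde v)+\langle v,\tilde v\rangle,$$

and the last term is nonnegative for flows.

Call a feasible flow for $d\in[0,2]^n$ *nearly optimal* if its value is at most $V(d)+O(\epsilon)$. If $v$ is an equilibrium and $\tilde v$ is feasible for the same demand, then $\frac12\|\tilde v-v\|^2\le\Phi'(\tilde v)-\Phi'(v)$. So two nearly optimal flows for one demand are within $O(\eta)$ of each other.

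If $v$ is an equilibrium for $d\in[0,1]^n$, then $4\Phi'(v)-2\beta\cdot v=\Phi'(2v)\ge V'(2d)$. Since $V(2d)=4V(d)$, this gives $\beta\cdot v=O(\epsilon)$.

Let $\sum_ag^a$ be an equilibrium for $1_A$, split by probes, and put $g^S=\sum_{a\in S}g^a$. Its value is $m/2+O(\epsilon)$, and each $\Phi'(g^a)\ge1/2-O(\epsilon)$. Hence every $g^S$ is nearly optimal for $1_S$, and

$$\|g^a\|^2\le1+O(\epsilon),\qquad\langle g^a,g^b\rangle=O(\epsilon)\quad(a\ne b).$$

For a path $p$ of chooser $j$, put $S=A\setminus p$. Let $\frac12f^p+g$ be an equilibrium for $\frac121_j+1_S$, where $f^p$ is a unit flow of the chooser and $g$ is the flow of the probes. Then $\beta\cdot f^p$ and $\beta\cdot g$ are $O(\epsilon)$. The values of $V$ at $\frac121_j+1_S$, at $1_j+1_S$ and at $1_S$ give

$$\|f^p+2g\|^2\le3+4|S|+O(\epsilon),\quad\|f^p+g\|^2\ge3+|S|-O(\epsilon),\quad\|g\|^2\ge|S|-O(\epsilon).$$

Since $\|f^p+2g\|^2\ge\|f^p+g\|^2+3\|g\|^2$, the last two bounds are tight to within $O(\epsilon)$. Thus $g$ is nearly optimal, and $\|g-g^S\|=O(\eta)$.

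Both $f^p+g$ and $g^A$ have value $m/2+O(\epsilon)$, and their midpoint is feasible for a demand at which $V=m/2$. The parallelogram law gives $\|f^p+g-g^A\|=O(\eta)$. Hence $\|f^p-g^p\|=O(\eta)$.

Define lengths by $\ell_e^a=r_eg_e^a$. By the Cauchy-Schwarz inequality, for every chooser path $p$,

$$\ell^a\cdot f^p=O(\eta)\ \ (a\notin p);\qquad\ell^a\cdot f^p\le1+O(\eta),\ \ \ell^a\cdot|f^p-g^a|=O(\eta)\ \ (a\in p).\tag{6.1}$$

For $S\subset A_j$ with $|S|\in\{2,3\}$, let $\lambda^S$ be the equilibrium delays when the probes in $S$ have demand $1$ and all other pairs have demand $\epsilon$. By Definition 3.1, every path of chooser $j$ has $\lambda^S$-length at least $|S|-1-\epsilon$.

This equilibrium has value $|S|/2+O(\epsilon)$. So the part carried by the probes in $S$ is nearly optimal for $1_S$, and the rest has seminorm $O(\eta)$. The whole flow is therefore within $O(\eta)$ of $g^S$. Using $\beta\cdot f^p=O(\epsilon)$, we obtain for every path $p$ of every chooser

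$$f^p\cdot\Big|\lambda^S-\sum_{a\in S}\ell^a\Big|=O(\eta).\tag{6.2}$$

*Step 2: nearly equal progress.* Fix $j$. For $x\in A_j$, let $\mathbb E^x$ refer to a random path of $f^{A_j\setminus\{x\}}$, and let $y_a,\hat y_a,L_a$ refer to the length $\ell^a$. Let $\pi_S$ be the $\lambda^S$-distance from the origin of $j$, truncated at $|S|-1$.

Along a path, the accumulated $\lambda^S$-length minus $\pi_S$ starts at zero and never decreases. If $x\in S$, its final value has $\mathbb E^x$-mean $O(\eta)$, by (6.1) and (6.2). Using these two estimates again,

$$\mathbb E^x\max\Big|\pi_S-\sum_{a\in S\setminus\{x\}}y_a\Big|=O(\eta)\qquad(x\in S).\tag{6.3}$$

In particular, $\mathbb E^x|L_a-1|=O(\eta)$ for $a\in A_j\setminus\{x\}$.

Write $A_j=\{x,a,b,w\}$ in any order, and put

$$\Gamma_a=|\pi_{xab}-\pi_{xa}-\pi_{ab}|,\qquad\Gamma_b=|\pi_{xab}-\pi_{xb}-\pi_{ab}|.$$

Both functions are at most $2$. By (6.3), $\mathbb E^a\max\Gamma_a=O(\eta)$, and so

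$$\mathbb E^a\!\int\Gamma_a\,dy_w\le\mathbb E^a\max\Gamma_a+2\,\mathbb E^a|L_w-1|=O(\eta).$$

For a unit flow $f$, the mean of this integral is the sum over $e$ of $f_e\ell_e^w$ times the average of $\Gamma_a$ on $e$. By the last estimate in (6.1), it changes by $O(\eta)$ when $\mathbb E^a$ is replaced by $\mathbb E^x$. The same reasoning applies to $\Gamma_b$. Since $|\pi_{xa}-\pi_{xb}|\le\Gamma_a+\Gamma_b$, (6.3) yields

$$\mathbb E^x\!\int|\hat y_a-\hat y_b|\,d\hat y_w=O(\eta).\tag{6.4}$$

Now consider

$$\psi_+=\big([\hat y_w-\max\{\hat y_a,\hat y_b\}]^+\big)^2,\qquad\psi_-=\big([\min\{\hat y_a,\hat y_b\}-\hat y_w]^+\big)^2 .$$

The total decrease of $\psi_+$ and the total increase of $\psi_-$ are each at most

$$2\int|\hat y_w-\hat y_b|\,d\hat y_a+2\int|\hat y_w-\hat y_a|\,d\hat y_b .$$

Moreover, $\psi_-$ starts at zero and $\psi_+$ ends at most $|L_a-1|$. By (6.4), $\mathbb E^x\max\psi_\pm=O(\eta)$, whichever of the three arcs is called $w$. The square roots of these functions measure how far the largest and smallest of $\hat y_a,\hat y_b,\hat y_w$ lie from the middle one. Therefore

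$$\mathbb E^x\max|\hat y_a-\hat y_b|=O(\sqrt\eta).\tag{6.5}$$

*Step 3: counting arcs.* In Lemma 6.2 take $\ell=\ell^o$. Let $f^j$ be the flow $f^p$ for $p=\{o,(j,1),(j,2)\}$, and let $\chi_j$ be the function $\pi_{S_j}$ of chooser $j$ for $S_j=\{(j,1),(j,3)\}$.

The quantities in (a) are $O(\eta)$ by (6.1) and (6.3). Because the network is free, $\chi_i$ increases by at most $\lambda_e^{S_i}$ on every arc $e$. The quantity in (b) is therefore $O(\eta)$ by (6.1) and (6.2). The quantity in (c) is at most $\mathbb E_j\max|\chi_j-\hat y_o|$, which is $O(\sqrt\eta)$ by (6.3) and (6.5).

For $\epsilon\le k^{-C}$ with $C$ large, all the hypotheses hold with $\delta=\epsilon^{1/5}/4$. The lower bound follows. □

The first step of that proof used the affine form of the delays. Our last result removes this restriction, at the price of a weaker bound. Nearly equal progress now comes from a standard sampling property of lines and planes over a finite field.

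For a prime power $q$, let $H_q$ be the following path model. Its arcs are the affine planes of $\mathbb F_q^3$, each with delay $\max\{0,v-1\}$. There is a probe for every plane. For every point $i$ there is also a pair whose only path, $p_i$, consists of the planes through $i$. Thus $m$ and $n$ are of order $q^3$. Since each pair has just one path, $H_q$ can be drawn as an arc model with $O(q^5)$ arcs.

**THEOREM 6.2:** (Arbitrary delays) *If $q\ge C$ and $0<\epsilon\le q^{-15}$, then every free network with continuous nondecreasing delays that $\epsilon$-matches $H_q$ has at least $q^{c\sqrt q}$ arcs.*

**PROOF:** Proposition 3.1 applies with $U=O(q^4)$, so $|V'-V|\le\sigma=O(q^{-8})$ on $[0,2]^n$. Put $\eta=q^{-2}$.

For each point $i$, let $v^i$ be an equilibrium for the demand $1_i+1_{A\setminus p_i}$, at which $V=0$. Let $f^i$ be the unit flow of pair $i$ in $v^i$. The componentwise maximum $\bar v$ of the $v^i$ satisfies $\Phi'(\bar v)\le q^3\sigma$.

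Fix a plane $a$, and consider probe $a$ together with the pairs of the points on $a$. These pairs cannot send a total flow of $1+\eta$ within the capacities $\bar v$. Otherwise the demand served would have $V\ge\eta^2/2$ and $V'\le q^3\sigma$, which is impossible for large $q$.

By linear programming duality, there is a length $\ell^a$ with $\ell^a\cdot\bar v\le1+\eta$ under which every path of each of these pairs has length at least $1$. If $a\notin p_i$, then $v^i$ contains a unit flow of probe $a$. We conclude that

$$\ell^a\cdot f^i\le\eta\ \ (a\notin p_i);\qquad1\le\ell^a\cdot f^i\le1+\eta,\ \ \ell^a\cdot(\bar v-f^i)\le\eta\ \ (a\in p_i).\tag{6.6}$$

Let $\Omega$ be a line, and let $\ell$ be the average of $\ell^a$ over the $q+1$ planes containing it. For $i\in\Omega$ and $a\in p_i$, let $\pi_{ia}$ be the $\ell^a$-distance from the origin of $i$, truncated at $1$. Let $\chi_i$ be the average of $\pi_{ia}$ over the $q^2$ planes through $i$ that do not contain $\Omega$. These planes contain no other point of $\Omega$. By (6.6), for points of $\Omega$ the quantities in (a) and (b) of Lemma 6.2 are at most $2\eta$.

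It remains to choose $\Omega$ so that (c) holds at enough points. Along a path of $f^i$, let $F$ be the average of $\hat y_a$ over all $a\in p_i$, and let $F_\Omega$ be its average over the planes containing $\Omega$. We have $\pi_{ia}\le\hat y_a\le y_a$, and $y_a-\pi_{ia}$ is nondecreasing from $0$ to $L_a-1$. Hence

$$\mathbb E_i\max|\chi_i-F|\le\eta+1/q,\qquad\mathbb E_i\max|\hat y-F_\Omega|\le\eta .$$

Both $F$ and $\hat y$ rise continuously from $0$ to $1$, so $\int|F-\hat y|\,d(F-\hat y)=0$. We may thus integrate $|F-\hat y|$ against $dF$ in place of $d\hat y$, and obtain

$$\mathbb E_i\!\int|\chi_i-\hat y|\,d\hat y\le2\eta+\frac1q+\mathbb E_i\!\int|F-F_\Omega|\,dF.\tag{6.7}$$

Neither $f^i$ nor $F$ depends on $\Omega$. Choose $\Omega$ uniformly among the lines through $i$. Every plane through $i$ contains equally many of these lines, and any two such planes share exactly one. At a fixed point of the path, $F_\Omega$ therefore has the mean and variance of an average of $q+1$ numbers in $[0,1]$ sampled without replacement. Its mean is $F$ and its variance is at most $1/(4q)$. So the last term of (6.7) averages at most $1/(2\sqrt q)$.

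Averaging over all incident points and lines, we find a line $\Omega$ on which this term is at most $1/\sqrt q$ for at least half of the points. Select $k=\lfloor\sqrt q/8\rfloor$ of them. For large $q$, Lemma 6.2 applies with $\delta=2/\sqrt q$ and gives $N\ge(\sqrt q/8)^{ck}$. □

Both size bounds concern free networks with no additional O-D pairs, and both examples have zero delay at zero flow. We have not determined how large an approximating arc model must be, nor what can be saved by allowing a constant to be added to each pair's travel time.
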